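# A sharp lower bound for estimating the signal dimension from the sample covariance matrix under four normal moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virta (2021) conjectured that his results on high-dimensional testing of subsphericity remain true for distributions that share their first four moments with a normal distribution. We study this class, reading the condition as equality of all mixed moments, for a bounded number of spikes and $n,p\to\infty$. Let $\theta$ be a lower bound for the spike strengths, in units of the Gaussian phase transition. We show that the signal dimension can be estimated from the sample covariance matrix, consistently and uniformly over the class, if and only if $\theta\to\infty$. If also $\theta^2=o(n)$, the minimax error probability of such estimators is $\{2+o(1)\}/\theta^2$, and forward testing of subsphericity attains it. The limiting null distribution of the test requires more than four matched moments: for $\theta\to\infty$, the exact number is six if $p/n\to0$ and eight if $p/n\to\gamma\in(0,\infty]$.

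## 1 Introduction

Principal component analysis requires a choice of the number of components to keep. In the spiked model this number is a parameter: the population covariance matrix has $d$ eigenvalues above a common noise level $\sigma^2$, and $d$ is to be recovered from the covariance matrix $S_n$ of $n$ observations in $\mathbb R^p$. Let $m_{\ell,r}(S_n)$ be the average of the $\ell$th powers of the $r$ smallest eigenvalues of $S_n$, and set
$$
T_{n,k}=\frac{m_{2,p-k}(S_n)}{m_{1,p-k}(S_n)^2}-1,\qquad g_{n,k}=(n-k-1)T_{n,k}-(p-k),
$$
with $T_{n,k}=0$ if the denominator vanishes. For normal data with diverging spikes, Schott (2006) obtained the limit
$$
g_{n,d}\rightsquigarrow\mathcal N(1,4) \tag{1}
$$
when $p$ and $n$ are proportional. Virta (2021) proved (1) for $p/n\to0$ and, for strong enough spikes, for $p/n\to\infty$. He also gave conditions for the consistency of the forward testing estimator
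$$
\hat d=\min\{k: g_{n,k}\le c_n\}, \tag{2}
$$
and conjectured that normality can be replaced in these results by agreement with the normal distribution in the first four moments.

We determine how far the results extend in this direction. Section 2 finds the number of mixed moments that (1) requires. Section 3 contains our main result, a lower bound on the error probability of every estimator based on $S_n$, and shows that (2) attains it. Section 4 gives examples, Section 5 discusses limitations, and the proofs are in the appendix.

## 2 Testing of subsphericity under matched moments

Throughout, $p=p_n\to\infty$ as $n\to\infty$, and $d_{\max}\ge1$ is fixed.

**Assumption 1.** The vectors $x_1,\dots,x_n$ are independent and identically distributed. Their mixed moments of total order at most $K$ exist and equal those of $\mathcal N_{p_n}(\mu_n,\Sigma_n)$.

**Assumption 2.** The matrix $\Sigma_n$ has $d\in\{0,\dots,d_{\max}\}$ eigenvalues $\lambda_{n1}\ge\dots\ge\lambda_{nd}$ larger than some $\sigma_n^2>0$, and its other eigenvalues equal $\sigma_n^2$.

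The distribution may change with $n$ and its coordinates may be dependent. We measure the spikes by
$$
\theta_{nj}=\Big(\frac{\lambda_{nj}}{\sigma_n^2}-1\Big)\sqrt{\frac{n-1}{p_n}},
$$
a scale on which the phase transition of Baik et al. (2005) occurs at $1$. Conditions on the spikes are void when $d=0$. The conditions under which Schott and Virta prove (1) imply $\theta_{nd}\to\infty$.

Much is known for linear transformations of independent coordinates. Li and Yao (2016) treat the case $d=0$ with $p/n\to\infty$. In the proportional regime, Jiang (2022) and Liu et al. (2023) give central limit theorems for spectral statistics with spikes. For elliptical data, Hu et al. (2019) show how the limits depend on the variance of the squared radius, assuming a higher moment of the radius. Yin and Zhou (2026) study more general dependence and show that rare large entries can destroy asymptotic normality. The following theorem assumes no structure beyond the moments.

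**Theorem 1.** *Let $p_n/n\to\gamma\in[0,\infty]$, and let $\Sigma_n$ satisfy Assumption 2 with $d$ fixed and $\theta_{nd}\to\infty$. Put $K_\gamma=6$ if $\gamma=0$ and $K_\gamma=8$ otherwise.*

*i) If Assumption 1 holds with $K=K_\gamma$, then (1) holds.*

*ii) There are elliptical distributions satisfying Assumption 1 with $K=K_\gamma-1$ for which*
$$
g_{n,d}\rightsquigarrow\begin{cases}\mathcal N(-1,4),&\gamma\in\{0,\infty\},\\ \mathcal N(-1,4)+\gamma\,\mathrm{Poisson}(2/\gamma),&0<\gamma<\infty,\end{cases}
$$
*where the two summands are independent.*

For mixed moments, the part of the conjecture concerning the null distribution is therefore false in every regime. The law $\mathcal N(-1,4)$ is the known limit of the sign version of the statistic (Paindaveine and Verdebout, 2016). It appears because, in our examples, the matched moments of the radius come from rare events.

## 3 Minimax error and dimension estimation

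Let $\mathcal P_n(\theta)$ be the class of distributions that satisfy Assumption 1 with $K=4$ and Assumption 2 with $\theta_{nd}\ge\theta$. Define
$$
\mathcal R_n(\theta)=\inf_{\tilde d}\ \sup_{\mathcal P_n(\theta)}\mathbb P\{\tilde d(S_n)\ne d\},
$$
where $\tilde d$ ranges over all measurable functions of $S_n$. These include information criteria, eigenvalue thresholds and ratios, and rules that use the sample eigenvectors. No relation between $n$ and $p_n$ is assumed in this section.

**Theorem 2.** *Let $c_n\to\infty$, $c_n=o(np_n)$ and $\limsup c_n/\theta_n^2<1$. Then the estimator (2) satisfies $\sup_{\mathcal P_n(\theta_n)}\mathbb P(\hat d\neq d)\to0$. If moreover $c_n=o(n)$, then*
$$
\sup_{\mathcal P_n(\theta_n)}\mathbb P(\hat d\neq d)\le\frac{2+o(1)}{c_n}.
$$

The conditions of Corollary 1 in Virta (2021) imply $c_n=O(n)$ and $\theta_{nd}^2/n\to\infty$. Hence the consistency part of his conjecture is true, and it holds for much weaker spikes.

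One might hope to go further with a different estimator. For normal data with proportional $p$ and $n$, a spike of any fixed strength $\theta>1$ produces a separated sample eigenvalue (Baik and Silverstein, 2006), and such spikes can be counted consistently (Kritchman and Nadler, 2009). The lower bound of Onatski et al. (2013) applies only to $\theta<1$. With dependent coordinates, the noise eigenvalues still stay at the Gaussian edge under a tail condition on projections (Chafaï and Tikhomirov, 2018). Our main result shows that under four matched moments no fixed strength is enough.

**Theorem 3.**

*i) For every fixed $\theta>0$, we have $\liminf_n\mathcal R_n(\theta)>0$.*

*ii) If $\theta_n\to\infty$, then $\liminf_n\theta_n^2\,\mathcal R_n(\theta_n)\ge2$.*

*Both bounds hold already for the subclass consisting of normal distributions with $d=1$ and spherical distributions with $d=0$ and five matched moments.*

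The proof starts from the fact that one outlying observation affects $S_n$ exactly as a population spike does. Outliers increase the variance of $\|x_i\|^2$, which the fourth moments fix, so the other observations must have less variable norms than normal vectors. The difficulty is to hide this change, which affects every observation. Lemma 5 removes nearly all of the radial variance while keeping the $\chi^2$-divergence between the law of $S_n$ and the Wishart law bounded, uniformly in $p/n$.

**Corollary 1.** *We have $\mathcal R_n(\theta_n)\to0$ if and only if $\theta_n\to\infty$. If $\theta_n\to\infty$ and $\theta_n^2=o(n)$, then*
$$
\mathcal R_n(\theta_n)=\frac{2+o(1)}{\theta_n^2}.
$$
*This value is attained by (2) with $c_n=(1-\varepsilon_n)\theta_n^2$, where $\varepsilon_n\downarrow0$ sufficiently slowly.*

The restriction to functions of $S_n$ is essential. The situation resembles the estimation of a mean, where Chebyshev's inequality is essentially sharp for the sample average (Catoni, 2012) but combining blocks gives exponential bounds (Nemirovsky and Yudin, 1983).

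**Corollary 2.** *Let $\theta_n\to\infty$ and $\theta_n^2=o(n)$. For large $n$, a majority vote of forward testing estimates over suitable disjoint subsamples has error probability at most $\exp(-c\theta_n^2)$ on $\mathcal P_n(\theta_n)$, where $c>0$ depends only on $d_{\max}$.*

## 4 Examples

The distributions in Theorem 1 ii) have the form $x=\mu_n+\Sigma_n^{1/2}Rv$, where $v$ is uniform on the unit sphere and independent of $R\geq0$. For $\gamma>0$ we take
$$
\mathbb P(R^2=0)=\frac1{p+2},\qquad \mathbb P(R^2=2p+4)=\frac p{(p+2)(p+4)},\qquad R^2=p\ \text{ otherwise}. \tag{3}
$$
For $\gamma=0$ we take
$$
\mathbb P\big(R^2=p+n\sqrt{2p}\big)=\frac1{n^2+1},\qquad R^2=p-\frac{\sqrt{2p}}{n}\ \text{ otherwise}. \tag{4}
$$
Under (3), the vector $Rv$ is bounded by $\sqrt{2p+4}$ and has seven normal moments. Nevertheless, when $p/n\to\infty$, the two-sided test with nominal level $0.05$ has limiting level approximately $\Phi(-0.96)+\Phi(-2.96)\approx0.17$.

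To illustrate Corollary 1, let $\sigma_n=1$, $p_n\sim n^\alpha$ and $\lambda_{nd}\ge n^\beta$, where $\alpha,\beta>0$. Uniformly consistent estimation from $S_n$ at this signal-to-noise ratio is possible exactly when $\beta>(\alpha-1)/2$. In the strip $(\alpha-1)/2<\beta<\alpha/2$, the minimax error is $\{2+o(1)\}n^{\alpha-1-2\beta}$.

This strip lies below the feasible region in Figure 1 of Virta (2021). It contains his Setting 2, $(\alpha,\beta)=(3/4,1/4)$, where forward testing worked well in simulations although his conditions fail. The minimax error there is asymptotically $2n^{-3/4}$. His Setting 4 has $\theta_{nd}\to1$, a strength covered by Theorem 3 i).

## 5 Discussion

For normal data, sharper spectral methods can exploit the phase transition. When only four moments are known to be normal, forward testing with a suitable threshold cannot be improved in the minimax sense by any function of $S_n$. In the range of Corollary 1, this holds even for the leading constant. What fails is the calibration of the individual tests by (1).

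Our negative results use dependent coordinates. They do not address the narrower reading of the conjecture, suggested by Virta's simulations, in which the coordinates are independent with a fixed law. The number of spikes is bounded throughout. The constant $2$ is shown to be attained only for $\theta_n^2=o(n)$, and by a threshold that depends on $\theta_n$. We have not determined the minimax error of estimators that use the full sample.

## Appendix A. Proofs

Write $a=n-1$, $m=\min(a,p)$, $\rho=\sqrt{ap}$, $\theta_j=\theta_{nj}$ and $(x)_j=x(x-1)\cdots(x-j+1)$. We assume $m>2d_{\max}$. The symbol $\|\cdot\|_2$ denotes the $L^2$-norm of a random variable, and $\|\cdot\|$ the Euclidean or spectral norm.

### A.1 Proofs of Theorems 1 and 2

By invariance, we may take $x_i=\Sigma^{1/2}z_i$, where
$$
\Sigma=\mathrm{diag}(1+h_1,\dots,1+h_d,1,\dots,1),\qquad h_j=\theta_j\rho/a,
$$
and $z_i$ has the moments of $\mathcal N_p(0,I)$ up to order $K\ge4$. Let $W=\sum_i(z_i-\bar z)(z_i-\bar z)'$. Constants $C$ depend only on $d_{\max}$ unless stated otherwise.

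We control eigenvalues through second moments of the characteristic polynomial. This idea comes from Bordenave et al. (2022); see also Mohanty and Rajaraman (2025). As in Marcus et al. (2015), we use that a determinant is affine in each rank-one summand.

For $J\subset\{1,\dots,p\}$ with $|J|=j\le m$, put
$$
M_J=\frac{\det W_{JJ}}{(a)_j},\qquad D_J=(a)_j\sum_{I\subset J}(-1)^{j-|I|}M_I,\qquad \xi_j=\rho^{-j}\sum_{|J|=j}D_J ,
$$
with $M_\emptyset=1$. Möbius inversion gives, for $|I|\le m$,
$$
\det W_{II}=\sum_{J\subset I}(a-|J|)_{|I|-|J|}\,D_J. \tag{5}
$$

**Lemma 1.** *The variables $D_J$ are orthogonal, and $\mathbb ED_J^2=(a)_j(j+1)!$. In particular, $\mathbb E\xi_j^2=(j+1)(a)_j(p)_j/\rho^{2j}\le j+1$.*

*Proof.* With $\tilde z_i=(1,z_{iI}')'$, we have $n\det W_{II}=\det(\sum_i\tilde z_i\tilde z_i')$. This has degree at most two in each $z_i$. A product of two such minors therefore has the same expectation as under normality, and we may assume $W=Z'Z$ for a standard normal $a\times p$ matrix $Z$.

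The minor $\det W_{II}$ is the product of the squared distances of successive columns from the span of the earlier ones. These are conditionally $\chi^2_a,\chi^2_{a-1},\dots$. Hence
$$
\mathbb E(M_I\mid\text{columns in }J)=M_{I\cap J},\qquad \mathbb EM_I^2=(a+2)_{|I|}/(a)_{|I|}.
$$
Integrating out any one column in $J$ thus annihilates $D_J$, which proves orthogonality. It also gives
$$
\mathbb ED_J^2=(a)_j\mathbb E(D_JM_J)=(a)_j\sum_k\binom jk(-1)^{j-k}(a-k)_{j-k}(a+2)_k .
$$
Since $(-1)^{j-k}(a-k)_{j-k}=(j-a-1)_{j-k}$, Vandermonde's identity shows that the sum equals $(j+1)_j=(j+1)!$. ∎

For $0\le k\le m$, let
$$
P_k(t)=\sum_i\frac{(-t)^i(a-k)_i(p-k)_i}{i!}.
$$
Introduce variables $y$ and $\zeta$ by $1/t=a+p+\rho y$ and $y=\zeta+1/\zeta$. Then $\pi_k(y)=(\rho t)^{k-m}P_k(t)$ is monic of degree $m-k$. Comparing coefficients gives the Laguerre recurrence
$$
\pi_k=(y+\alpha_k)\pi_{k+1}-\beta_k\pi_{k+2},\qquad \alpha_k=\frac{2k+1}\rho,\quad\beta_k=\frac{(a-k-1)(p-k-1)}{\rho^2}, \tag{6}
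$$
for $k<m$, where $\beta_{m-1}=0$. Both $\alpha_k$ and $1-\beta_k$ lie in $[0,2(k+1)/m]$, and $\beta_k\geq0$.

Let $|\zeta|\le1/8$ and $\eta_k=\pi_{k+1}/\pi_k$. By (6),
$$
1/\eta_k-1/\zeta=\alpha_k+\zeta-\beta_k\eta_{k+1}.
$$
Backward induction shows that no $\pi_k$ vanishes and that $|\eta_k|\le2|\zeta|$. It follows that
$$
|\eta_k-\zeta|\le2|\zeta|^2\{3(k+1)/m+\beta_k|\eta_{k+1}-\zeta|\},
$$
and a second induction gives $|\eta_k-\zeta|\le8|\zeta|^2(k+1)/m$. Consequently, $w_u=\eta_0\cdots\eta_{u-1}=(\rho t)^uP_u/P_0$ satisfies
$$
|w_u|\le(2|\zeta|)^u,\qquad|w_u-\zeta^u|\le2u^2(2|\zeta|)^{u+1}/m. \tag{7}
$$
We set $w_u=\zeta^u$ for $u>m$.

Let $l_1\ge\dots\ge l_m$ be the $m$ largest eigenvalues of $aS_n$. Its other eigenvalues vanish. Put $y_i=(l_i-a-p)/\rho$ and
$$
\Psi(\zeta)=\frac{\det(I-t\Sigma W)}{P_0(t)}=\frac{\prod_{i\le m}(y-y_i)}{\pi_0(y)},\qquad q(\zeta)=\sum_{j=0}^m\xi_j(-\zeta)^j.
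$$
Both functions are analytic on $|\zeta|\le1/8$ and equal $1$ at the origin. For $0<r\le1/8$, define
$$
\Delta=\sup_{|\zeta|\le r}\frac{\big|\Psi(\zeta)-q(\zeta)\prod_{j\le d}(1-\theta_j\zeta)\big|}{\prod_{j\le d}(1+\theta_jr)} .
$$
Let $\Delta_0$ be the same quantity for $\Sigma=I$ and the same $z_i$.

**Lemma 2.** *We have $\|\Delta\|_2+\|\Delta_0\|_2\le C(a^{-1/2}+rm^{-1/2})$.*

*Proof.* For $L\subset\{1,\dots,d\}$, write $\ell=|L|$ and $\theta_L=\prod_{j\in L}\theta_j$. Let $\xi^L_{js}$ be the part of the sum defining $\xi_j$ in which $|J\cap L|=s$. By Lemma 1,
$$
\|\xi_{js}^L\|_2^2=\rho^{-2j}\binom\ell s\binom{p-\ell}{j-s}(a)_j(j+1)!\le2^d(j+1)^{d+1}p^{-s}. \tag{8}
$$
Expansion in principal minors gives
$$
\det(I-t\Sigma W)=\sum_L\theta_L(\rho/a)^\ell\sum_{I\supset L,\ |I|\le m}(-t)^{|I|}\det W_{II}.
$$
Insert (5). With $j=|J|$ and $u=|J\cup L|$, the coefficient of $D_J$ in the inner sum is $(-t)^u(a-j)_{u-j}P_u(t)$ if $u\le m$. If $u>m$, then both this coefficient and $(a-j)_{u-j}$ vanish. Therefore
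$$
\Psi=\sum_L\theta_L\sum_{j,s}(-1)^{j+\ell-s}\,\xi^L_{js}\Big(\frac pa\Big)^{s/2}\frac{(a-j)_{\ell-s}}{a^{\ell-s}}\,w_{j+\ell-s},
$$
whereas
$$
q\prod_{j\le d}(1-\theta_j\zeta)=\sum_L\theta_L\sum_{j,s}\xi^L_{js}(-\zeta)^{j+\ell}.
$$

Fix $L$, and bound the $L^2$-norm of the supremum term by term, using (7) and (8). All series in $j$ converge because $2r\le1/4$.

- The terms with $s\ge1$ in the first expansion contribute at most $C\theta_Lr^\ell a^{-1/2}$.
- The terms with $s\ge1$ in the second contribute at most $C\theta_Lr^{\ell+1}p^{-1/2}$.
- The differences of the terms with $s=0$ contribute at most $C\theta_Lr^\ell(1/a+r/m)$, since $0\le1-(a-j)_\ell/a^\ell\le\ell(j+\ell)/a$.

Finally, $\sum_L\theta_Lr^\ell=\prod_j(1+\theta_jr)$. The bound for $\Delta_0$ is the case $d=0$. ∎

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and put $\tau=\Delta+\Delta_0+1/m+1/(\rho r)$. There is $C=C(\varepsilon,d_{\max})$ with the following property. If $\theta_dr\ge1+\varepsilon$, $\sum_{j\ge1}|\xi_j|r^j\le1-\varepsilon$ and $\tau\le1/C$, then*
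$$
|g_{n,d}-(\xi_1^2-2\xi_2-1)|\le C(r^2+\tau/r^2). \tag{9}
$$
*Under the same conditions, whenever the right-hand side below is positive,*
$$
r^2g_{n,k}\ge1-2|\xi_2|r^2-C(r^2+\tau),\qquad k<d. \tag{10}
$$

*Proof.* We first locate the eigenvalues. On $|\zeta|\le r$ we have $|q|\ge\varepsilon$, and on $|\zeta|=r$ we have $|1-\theta_j\zeta|\ge\varepsilon(1+\theta_jr)/3$. Thus, on this circle,
$$
\Psi=q\prod_j(1-\theta_j\zeta)\,(1+\psi),\qquad|\psi|\le C\tau\le1/2.
$$
By Rouché's theorem, $\Psi$ has exactly $d$ zeros in the disc. So exactly $d$ of the $y_i$ satisfy $|y_i|>r+1/r$, and none gives equality. For $\Sigma=I$, the same argument gives no such eigenvalues. Since $\Sigma\ge I$ can only increase the ordered eigenvalues, the exceptional ones are $y_1,\dots,y_d>r+1/r$.

Next, for $\nu=1,2$, let $u_{\nu k}$ be $\sum_{k<i\le m}y_i^\nu$ minus the $\nu$th power sum of the zeros of $\pi_k$. As $\zeta$ runs clockwise around the circle, $y$ runs counterclockwise around an ellipse containing $y_{d+1},\dots,y_m$ and the zeros of $\pi_0$. The difference of the $\nu$th power sums of these two sets is therefore
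$$
-\frac1{2\pi i}\oint_{|\zeta|=r}(\zeta+1/\zeta)^\nu\,\mathrm d\log\Psi .
$$
For $\nu=1$ and $\nu=2$, respectively:

- the factor $q$ contributes $\xi_1$ and $\xi_1^2-2\xi_2$;
- the factor $1-\theta_j\zeta$ contributes $-\theta_j^{-1}$ and $-2-\theta_j^{-2}$;
- the factor $1+\psi$ contributes $O(\tau r^{-\nu})$, after an integration by parts.

By (6), the first two power sums for $\pi_k$ exceed those for $\pi_{k+1}$ by $-\alpha_k$ and $\alpha_k^2+2\beta_k$. For $k<d$, these are $O(1/m)$ and $2+O(1/m)$. Hence
$$
u_{1d}=O(1/r),\qquad u_{2d}=\xi_1^2-2\xi_2+O(r^2+\tau/r^2),\qquad u_{\nu k}=u_{\nu d}+\sum_{k<j\le d}y_j^\nu+O(1). \tag{11}
$$

It remains to express $g_{n,k}$ through these sums. Put $\rho_k^2=(a-k)(p-k)$, $b_k=a+p-2k-1$ and $\delta_k=\rho u_{1k}/\rho_k^2$. The reciprocals of the zeros of $P_k$ have sum $\rho_k^2$ and sum of squares $\rho_k^2b_k$. Thus
$$
\sum_{i>k}l_i=\rho_k^2(1+\delta_k),\qquad \sum_{i>k}l_i^2=\rho_k^2b_k+2(a+p)\rho u_{1k}+\rho^2u_{2k},
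$$
which gives the exact identity
$$
g_{n,k}+1=\frac{(\rho/\rho_k)^2u_{2k}+(4k+2)\delta_k-b_k\delta_k^2}{(1+\delta_k)^2}. \tag{12}
$$
Here $1\le(\rho/\rho_k)^2\le1+C/m$ and $b_k\delta_k^2\le Cu_{1k}^2/m$. For $k=d$, we have $\delta_d=O(\tau)$ and $u_{2d}=O(r^{-2})$, so (9) follows.

For $k<d$, write $y_*=y_{k+1}>1/r$. By (11), $|\delta_k|\le Cy_*/\rho$. Moreover, the numerator in (12) is at least $By_*^2$, provided that $B=1-2|\xi_2|r^2-C(r^2+\tau)$ is positive. The function $y_*/(1+Cy_*/\rho)$ is increasing in $y_*$, so $g_{n,k}+1\ge Br^{-2}(1+C\tau)^{-2}$. Enlarging $C$ gives (10). ∎

**Proof of Theorem 1.** Choose $r\to0$ so slowly that $\theta_dr\ge2$ and $r^3\sqrt m\to\infty$. Lemmas 1–3 give
$$
g_{n,d}=\xi_1^2-2\xi_2-1+o_p(1).
$$

We first remove the centering. Define $\tilde D_J$ and $\tilde\xi_j$ from $\tilde W=\sum_iz_iz_i'$, with $n$ in place of $a$. As in Lemma 1, their second moments and their inner products with $\xi_j$ can be computed under normality. In that case,
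$$
\mathbb E(\det\tilde W_{II}\mid W)=\det W_{II}+\sum_{i\in I}\det W_{I\setminus i,I\setminus i}.
$$
So $\mathbb E(\tilde D_J\mid W)-D_J$ is a combination of minors of order less than $j$, which are orthogonal to $\xi_j$. Hence $\mathbb E\tilde\xi_j\xi_j=(a/n)^{j/2}\mathbb E\xi_j^2$. Both second moments tend to $j+1$, and therefore $\|\tilde\xi_j-\xi_j\|_2\to0$ for $j=1,2$.

Put
$$
B_i=\frac{\|z_i\|^2-p}{\sqrt{np}},\qquad H_{ij}=\mathrm{tr}\{(z_iz_i'-I)(z_jz_j'-I)\},\qquad U_n=\frac1{np}\sum_{i\ne j}H_{ij}.
$$
Direct expansion gives $\tilde\xi_1=\sum_iB_i$ and $\tilde\xi_2=\sum_{i<j}B_iB_j-U_n/2$. Thus, for every $K\ge4$,
$$
g_{n,d}=U_n+\sum_iB_i^2-1+o_p(1). \tag{13}
$$

*Part i).* Let $K\ge6$ and $V_j=\sum_{i<j}(z_iz_i'-I)$. Then $U_n$ is the sum of the martingale differences $X_j=2(np)^{-1}\sum_{i<j}H_{ij}$, whose conditional variances are $8\,\mathrm{tr}(V_j^2)/(np)^2$.

We have $\mathbb E|H_{11}-p^2|=O(p^{3/2})$. The variables $H_{ij}$, $i<j$, are centered and orthogonal, with second moment $2p(p+1)$. Hence
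$$
\mathbb E|\mathrm{tr}(V_j^2)-(j-1)p^2|=O(jp^{3/2}),
$$
and the conditional variances sum to $4+o_p(1)$.

Six matched moments give $\mathbb E|H_{12}|^3=O(p^3)$ and $\mathbb EH_{11}^{3/2}=O(p^3)$. Also, $\mathbb E(H_{ij}^2\mid z_j)=2H_{jj}$ for $i\neq j$. Rosenthal's inequality, applied conditionally on $z_j$, yields $\sum_j\mathbb E|X_j|^3=O(n^{-1/2})$. By the martingale central limit theorem, $U_n\rightsquigarrow\mathcal N(0,4)$.

Since $n\mathbb EB_1^2=2$, the von Bahr–Esseen inequality with exponent $3/2$ gives $\sum_iB_i^2\to_p2$ as soon as $n\mathbb E|B_1|^3\to0$. For $K=8$, this follows from $\mathbb EB_1^4=O(n^{-2})$. For $K=6$, use $|B_1|\le B_1+2\sqrt{p/n}$ to obtain
$$
n\mathbb E|B_1|^3\le\frac8{\sqrt{np}}+4\sqrt{\frac pn},
$$
which tends to zero when $\gamma=0$. Now (13) gives (1).

*Part ii).* A spherical vector $z=Rv$ with finite moments has $2k+1$ normal moments if $R^2$ has the first $k$ moments of $\chi_p^2$. Under both (3) and (4), $R^2$ has mean $p$ and variance $2p$. Under (3), its third central moment is $8p$. So these laws match seven and five moments, respectively.

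Let $U_n^\circ=\mathbb E(U_n\mid v_1,\dots,v_n)$. Its kernel is $p^2(v_i'v_j)^2-p$, with second moment $2p^2(p-1)/(p+2)$. Therefore
$$
\mathbb E(U_n-U_n^\circ)^2=\mathbb EU_n^2-\mathbb E(U_n^\circ)^2=O(1/p).
$$
This applies to the normal law as well, so $U_n^\circ\rightsquigarrow\mathcal N(0,4)$. Moreover, $U_n^\circ$ is independent of the $B_i$.

Under (4), $\sum_iB_i^2=2/n^2$ with probability tending to one. Under (3), each $B_i^2$ is nonzero with probability $\{2+o(1)\}/p$, and then equals $\{1+o(1)\}p/n$. The sum therefore converges to $\gamma\,\mathrm{Poisson}(2/\gamma)$ if $\gamma<\infty$, and to zero if $\gamma=\infty$. The claim follows from (13). ∎

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1/4)$ such that eventually $\theta_n\ge(1+\varepsilon)^2\sqrt{c_n}$, and set $1/r=(1+\varepsilon)\sqrt{c_n}$. For a small $\delta\in(0,\varepsilon)$, consider the event
$$
|\xi_1|\le(1-2\varepsilon)\sqrt{c_n},\qquad\sum_{j\ge2}|\xi_j|r^j\le\delta,\qquad\Delta+\Delta_0\le\delta .
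$$
On this event, $\tau\le\delta+o(1)$ because $c_n=o(np)$. Lemma 3 then gives
$$
r^2g_{n,d}\le\frac{(1-2\varepsilon)^2}{(1+\varepsilon)^2}+(C+2)\delta+o(1),\qquad r^2g_{n,k}\ge1-(C+2)\delta-o(1)\quad(k<d).
$$
Since $r^2c_n=(1+\varepsilon)^{-2}$, a sufficiently small $\delta=\delta(\varepsilon,d_{\max})$ ensures that $\hat d=d$ for large $n$.

By Chebyshev's inequality and Lemmas 1 and 2, the event fails with probability at most
$$
\frac2{(1-2\varepsilon)^2c_n}+\frac C{\delta^2}\Big(\frac1{c_n^2}+\frac1n+\frac1{mc_n}\Big).
$$
All bounds are uniform over $\mathcal P_n(\theta_n)$, and $\varepsilon$ may be taken arbitrarily small. Both claims follow. ∎

### A.2 Proof of Theorem 3

Apart from $n$, $p$ and $a$, the notation of this subsection is independent of A.1. We use two standard facts.

First, for complex matrices of norm at most $1/2$, differentiation along a segment gives
$$
\big|\log|\det(I-M_1)|-\log|\det(I-M_2)|\big|\le2\|M_1-M_2\|_*, \tag{14}
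$$
where $\|\cdot\|_*$ is the nuclear norm.

Second, let $F$ be real and $L$-Lipschitz in the Frobenius norm on $SO(N)$, $N\ge3$. Under the Haar measure,
$$
\mathbb Ee^{s(F-\mathbb EF)}\le e^{Cs^2L^2/N},\qquad s\in\mathbb R, \tag{15}
$$
with an absolute constant $C$ (Meckes, 2019, Chapter 5).

**Lemma 4.** *There are absolute constants $\alpha_0,C>0$ with the following property. Let $A$ be a complex $N\times N$ matrix with $N\ge3$ and $\|A\|\le\alpha\le\alpha_0$. Let $\bar A$ be its entrywise conjugate, and let $O$ be Haar distributed on $O(N)$. Then*
$$
\mathbb E|\det(I-AO\bar AO')|^{-p/2}\le\exp\Big\{C(p\alpha^2+p^2\alpha^4)+\frac{p|\mathrm{tr}A|^2}{2N(1-2\alpha^2)}\Big\}.
$$

*Proof.* We reduce to trace zero by moving the conformal barycenter (Douady and Earle, 1986) of the eigenvalues $a_i$ of $A$ to the origin. The map
$$
c\mapsto\frac{\sum_ia_i/(1-\bar ca_i)}{\sum_i1/(1-\bar ca_i)}
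$$
sends the disc $|c|\le2\alpha$ continuously into itself, so it has a fixed point $c$. The matrix $A_c=(I-\bar cA)^{-1}(A-cI)$ then has trace zero and norm at most $\beta=4\alpha$.

With $B=O\bar AO'$, we have
$$
(I-\bar cA)(I-A_cO\bar A_cO')(I-cB)=(1-|c|^2)(I-AB).
$$
Put $G(O)=\log|\det(I-A_cO\bar A_cO')|$. Taking determinants and using $\log|1-w|\ge-\mathrm{Re}\,w-|w|^2$ for $|w|\le1/2$, we obtain
$$
\begin{aligned}
\log|\det(I-AB)|&\ge G(O)-2|c||\mathrm{tr}A|+N(1-2\alpha^2)|c|^2\\
&\ge G(O)-\frac{|\mathrm{tr}A|^2}{N(1-2\alpha^2)}.
\end{aligned} \tag{16}
$$

Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues of $A_c$. Invariance under signed permutations shows that the expected $k$th exterior power of $O\bar A_cO'$ is the scalar matrix $\bar e_kI/\binom Nk$. This gives the finite free convolution formula (Marcus et al., 2022),
$$
\mathbb E\det(I-A_cO\bar A_cO')=\sum_k(-1)^k|e_k|^2\Big/\binom Nk .
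$$
As $\mathrm{tr}A_c=0$, we have $|\det(I+wA_c)|\le\exp(N\beta^2|w|^2/2)$ for all complex $w$. Cauchy's estimate on $|w|^2=k/(N\beta^2)$ yields
$$
|e_k|^2\le(eN\beta^2/k)^k\le(e\beta^2)^k\binom Nk .
$$
Hence $\mathbb Ee^{G(O)}\ge1-C\beta^2$.

Write $O=O_+Q$, where $O_+$ is Haar distributed on $SO(N)$ and $Q$ is the identity or a fixed coordinate reflection. By (14), $|G(O)-G(O_+)|\le8\beta^2$, and $G$ is $4\beta^2\sqrt N$-Lipschitz. Applying (15) with $s=1$ gives $\mathbb EG(O_+)\ge-C\beta^2$. Applying it again with $s=-p/2$ gives
$$
\mathbb Ee^{-pG(O)/2}\le\exp\{C(p\beta^2+p^2\beta^4)\}.
$$
Combine this with (16). ∎

**Lemma 5.** *There are numbers $\kappa<2$, arbitrarily close to $2$, for which the following holds. For all large $p$, there is a spherical law $Q_p$ on $\mathbb R^p$, with all moments finite, such that $y\sim Q_p$ satisfies*
$$
\mathbb E\|y\|^2=p,\qquad\mathrm{Var}(\|y\|^2)/p\to2-\kappa.
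$$
*Let the $n\times p$ matrices $Y$ and $Z$ have independent rows from $Q_p$ and $\mathcal N_p(0,I)$, respectively. Let $O$ be independent of $Y$ and Haar distributed on the subgroup of $O(n)$ fixing a given two-dimensional subspace pointwise. Then, whenever $\min(n,p)$ is large enough,*
$$
\mathbb P(OY\in E)\le C_\kappa\,\mathbb P(Z\in E)^{1/2}\quad\text{for all Borel sets }E. \tag{17}
$$

*Proof.* Mixing normal laws over real variances increases the relative variability of the radius. To decrease it, we mix over complex variances.

*The mixing law.* Fix $M>1$. Let $t$ equal zero with probability $1/M$, and otherwise have density proportional to $(1-|t|/M)_+e^{-t^2/4}$. Then $\kappa=\mathbb Et^2$ tends to $2$ as $M\to\infty$.

Put $v_0=(1/2+M^{-2})^{-1}<2$. The density above is $e^{-t^2/(2v_0)}$ times a log-concave function, and so is each of its exponential tilts. Every such law has variance at most $v_0$ (Brascamp and Lieb, 1976). Integrating the second derivative of the cumulant generating function, and then adding the atom, gives
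$$
\mathbb Ee^{st}\le e^{v_0s^2/2},\qquad s\in\mathbb R. \tag{18}
$$
In particular, $\kappa<2$. From now on, constants may depend on $M$.

*The law $Q_p$.* Define
$$
v=\big\{\mathbb E(1+t^2/p)^{-1}\big\}^{-1},\qquad b(t)=\frac v{1-it/\sqrt p}-1 .
$$
Then $\mathbb Eb(t)=0$, and $\sqrt p\,b(t)=it+O(p^{-1/2})$ uniformly for $|t|\le M$. For $\mathrm{Re}\,s>0$, let $\varphi_s(y)=(2\pi s)^{-p/2}e^{-\|y\|^2/(2s)}$, and set $f(y)=\mathbb E\varphi_{1+b(t)}(y)$.

By the symmetry of $t$, the function $f$ is real. With $x=(\|y\|^2/v-p)/(2\sqrt p)$, we have, uniformly in $y$,
$$
\frac{f(y)}{\varphi_v(y)}=\mathbb E\big\{(1-it/\sqrt p)^{p/2}e^{it\sqrt p/2}e^{itx}\big\}=\mathbb Ee^{t^2/4+itx}+O(p^{-1/2}).
$$
The triangular function has a nonnegative Fourier transform, so the last expectation is at least $1/M$. Thus $0<f\le C\varphi_v$ for large $p$.

The integrals of $1$, $\|y\|^2$ and $\|y\|^4$ against $\varphi_s$ are $1$, $ps$ and $p(p+2)s^2$. Hence $f$ is the density of a law $Q_p$ with $\mathbb E\|y\|^2=p$ and
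$$
\mathrm{Var}(\|y\|^2)=2p+p(p+2)\,\mathbb Eb(t)^2=\{2-\kappa+o(1)\}p.
$$

*The likelihood ratio.* For a complex symmetric $n\times n$ matrix $A$ of norm less than $1/4$, let
$$
L_A(X)=\det(I+A)^{-p/2}\exp\big[\tfrac12\mathrm{tr}\{X'A(I+A)^{-1}X\}\big],
$$
using the analytic branch that equals $1$ at $A=0$. Gaussian integration gives
$$
\mathbb EL_A(Z)L_B(Z)=\det(I-AB)^{-p/2}
$$
for real $A$ and $B$. By analytic continuation, it holds for complex $A$ and $B$ as well.

Take $A=\mathrm{diag}\{b(t_1),\dots,b(t_n)\}$, where the $t_j$ are independent copies of $t$. Then $\|A\|\le\alpha=2M/\sqrt p$. The likelihood ratio of $OY$ with respect to $Z$ is $\Lambda=\mathbb E_A\Lambda_A$, where $\Lambda_A=\mathbb E_OL_{OAO'}$. By the invariance of the Haar measure,
$$
\|\Lambda_A(Z)\|_2^2\le\mathbb E_O|\det(I-AO\bar AO')|^{-p/2}.
$$

In a suitable real orthonormal basis, $O=I_2\oplus O_1$. Let $A_1$ be the corresponding $(n-2)\times(n-2)$ block of $A$. Replacing $A$ by $0\oplus A_1$ changes $AO\bar AO'$ by a matrix of rank at most $8$ and norm at most $2\alpha^2$. By (14), this changes the last expectation by a factor of at most $e^{16p\alpha^2}\le C$. Since $|\mathrm{tr}A_1|\le|\mathrm{tr}A|+2\alpha$, Lemma 4 yields
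$$
\|\Lambda_A(Z)\|_2\le C\exp\Big\{\frac{p(|\mathrm{tr}A|+2\alpha)^2}{4(n-2)(1-2\alpha^2)}\Big\}.
$$

Write $\sqrt p\,\mathrm{tr}A=i\sum_jt_j+\sum_jr_j$, where the $r_j$ are independent, centered and uniformly $O(p^{-1/2})$. Choose $\varepsilon>0$ with $(1+\varepsilon)^2v_0<2$. For large $\min(n,p)$, Minkowski's inequality gives
$$
\|\Lambda(Z)\|_2\le C\,\mathbb E\exp\Big\{\frac{1+\varepsilon}{4n}\Big(\sum_jt_j\Big)^2+\frac{C}n\Big|\sum_jr_j\Big|^2\Big\}.
$$

If $\mathbb Ee^{sX}\le e^{ws^2/2}$ for all real $s$, then $\mathbb Ee^{\lambda X^2}\le(1-2\lambda w)^{-1/2}$ for $0\le2\lambda w<1$. By (18), this applies to $n^{-1/2}\sum_jt_j$ with $w=v_0$. By Hoeffding's lemma, it applies to the real and imaginary parts of $n^{-1/2}\sum_jr_j$ with $w=O(1/p)$. Hölder's inequality, with exponent $1+\varepsilon$ on the first factor, therefore gives $\|\Lambda(Z)\|_2\le C_\kappa$. The Cauchy–Schwarz inequality now proves (17). ∎

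**Proof of Theorem 3.** Let $\theta_n$ be constant or tend to infinity, and put $h=\theta_n\sqrt{p/a}$. Fix $\kappa\in(0,2)$ as in Lemma 5.

*A distribution without spikes.* Let
$$
x=y+\delta Rv,
$$
where the following are independent: $y\sim Q_p$; $v$ is uniform on the unit sphere; $R\geq0$ has $R^2\sim(n/a)h\chi_a^2$; and $\delta$ is Bernoulli with success probability $\pi=\omega/(n\theta_n^2)$.

We have $\mathbb ER^2\sim\theta_n\sqrt{np}$ and $\mathbb ER^4\sim\theta_n^2np$. Hence, uniformly in $\omega\in[0,3]$,
$$
\begin{aligned}
\mathbb E\|x\|^2&=p+\pi\mathbb ER^2=\{1+o(1)\}p,\\
\mathrm{Var}(\|x\|^2)&=\mathrm{Var}(\|y\|^2)+4\pi\mathbb ER^2+\pi\mathbb ER^4-\pi^2(\mathbb ER^2)^2=\{2-\kappa+\omega+o(1)\}p.
\end{aligned}
$$
By the intermediate value theorem, there is $\omega=\omega_n\to\kappa$ for which $\mathrm{Var}(\|x\|^2)=2(\mathbb E\|x\|^2)^2/p$ exactly. The spherical vector $x$ then has the moments of $\mathcal N_p(0,\sigma_n^2I)$ up to order five, with $\sigma_n^2=\mathbb E\|x\|^2/p$. Its law $P_0$ belongs to $\mathcal P_n(\theta_n)$ and has $d=0$.

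*An outlier imitates a spike.* Write $S(X)$ for the sample covariance matrix of a data matrix $X$. Let the columns of the $n\times a$ matrix $H$ be an orthonormal basis of $\mathbf 1^\perp$, so that $aS(X)=(H'X)'(H'X)$. For the $i$th coordinate vector $e_i\in\mathbb R^n$,
$$
H'(Z+Re_iv')=H'Z+(RH'e_i)v',\qquad\|RH'e_i\|^2\sim h\chi_a^2 .
$$
Multiply this matrix on the left by an independent Haar orthogonal matrix. This leaves $S$ unchanged and produces a matrix distributed as $Z_0+\sqrt h\,fv'$, where $Z_0$ and $f\in\mathbb R^a$ are independent and standard normal. Therefore, given $v$, the matrix $S(Z+Re_iv')$ has exactly the law of $S_n$ under $\mathcal N_p(0,I+hvv')$. This normal law belongs to $\mathcal P_n(\theta_n)$ and has $d=1$.

*Conclusion.* Let $\tilde d$ be any estimator, and let $\epsilon_n$ be the supremum of its error probabilities over $P_0$ and these normal laws. Under $P_0$, condition on $\delta_i=1$ and $\delta_j=0$ for all $j\ne i$. The data matrix is then $Y+Re_iv'$. If $O$ fixes both $\mathbf 1$ and $e_i$, then
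$$
S(Y+Re_iv')=S(OY+Re_iv').
$$
Apply (17) conditionally on $(R,v)$, and then Jensen's inequality. This shows that the conditional probability of $\tilde d\ne1$ is at most $C_\kappa\sqrt{\epsilon_n}$. Since $\tilde d=1$ is an error under $P_0$, summing over $i$ gives
$$
\epsilon_n\ge n\pi(1-\pi)^{n-1}\big(1-C_\kappa\sqrt{\epsilon_n}\big),\qquad n\pi(1-\pi)^{n-1}\sim\frac\kappa{\theta_n^2}\,e^{-\kappa/\theta_n^2}.
$$

For constant $\theta_n=\theta$, it follows that
$$
\liminf_n\mathcal R_n(\theta)\ge\min\Big\{\frac1{4C_\kappa^2},\ \frac{\kappa e^{-\kappa/\theta^2}}{2\theta^2}\Big\}>0.
$$
For $\theta_n\to\infty$, either $\epsilon_n\ge2/\theta_n^2$ or $C_\kappa\sqrt{\epsilon_n}\le\sqrt2C_\kappa/\theta_n\to0$. In both cases, $\theta_n^2\epsilon_n\ge\kappa-o(1)$, uniformly in $\tilde d$. Letting $\kappa\to2$ completes the proof. ∎

### A.3 Proofs of the corollaries

**Proof of Corollary 1.** If $\theta_n\to\infty$, Theorem 2 with $c_n=\min(\theta_n,n)$ gives $\mathcal R_n(\theta_n)\to0$. The converse follows from Theorem 3 i), because $\mathcal R_n$ is nonincreasing.

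If also $\theta_n^2=o(n)$, Theorem 2 with $c_n=(1-\varepsilon)\theta_n^2$ bounds the error by $\{2+o(1)\}/\{(1-\varepsilon)\theta_n^2\}$ for each fixed $\varepsilon\in(0,1)$. A diagonal argument allows $\varepsilon=\varepsilon_n\downarrow0$. Theorem 3 ii) gives the matching lower bound. ∎

**Proof of Corollary 2.** Apply the bounds in the proof of Theorem 2 with $\varepsilon=1/10$. They show that there is $c_0=c_0(d_{\max})$ such that (2), with threshold $c_0$, errs with probability at most $1/4$ whenever $m\ge c_0$ and $\theta_{nd}^2\ge2c_0$.

Take $B=\lfloor\theta_n^2/(4c_0)\rfloor$ disjoint subsamples, each of size $\lfloor n/B\rfloor\to\infty$. Within each subsample, the squared spike strengths are at least $\{1+o(1)\}4c_0$. By Hoeffding's inequality, the majority vote errs with probability at most $e^{-B/8}$ for large $n$. ∎
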